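# THE SHAPE OF THE CONE AND LOCAL ERROR BOUNDS FOR SYMMETRIC EIGENVALUE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the nonnegative orthant, the eigenvalue complementarity problem for a symmetric definite pencil has a local Lipschitzian error bound at each solution. We ask what a closed convex cone in $\mathbb R^n$ must look like if an error bound of a given order is to hold for all such pencils and all solutions. Order 1 characterizes polyhedral cones. For ellipsoidal cones, the best order is 3 in every dimension $n\ge3$. Our main result says that every other proper cone whose boundary is $C^\infty$ away from the origin requires an order of at least $\max\{4,2\lfloor (n-2)/3\rfloor\}$, however close it is to an ellipsoidal cone. The same bound holds for the $\ell_\alpha$-norm cones with $\alpha\notin\{1,2,\infty\}$. For the class of smooth nonellipsoidal cones, it is optimal up to a constant factor.

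2020 *Mathematics Subject Classification.* 90C33, 90C31, 52A20, 53A15.

*Key words and phrases.* Eigenvalue complementarity problem, Hölderian error bound, Lorentz cone, cubic form, contact with quadrics.

## 1. Introduction

Let $K\subset\mathbb R^n$ be a nonzero closed convex cone with dual cone $K^*$. Our subject is the symmetric *Eigenvalue Complementarity Problem* (EiCP)

$$\text{Find }(x,\lambda)\text{ with }\quad 0\ne x\in K,\quad (\lambda B-A)x\in K^*,\quad x^\top(\lambda B-A)x=0 .$$

The matrices $A,B\in\mathbb R^{n\times n}$ are always symmetric, and $B$ is positive definite. Basic properties can be found in [15], algorithms for second-order cones in [5], and a recent finiteness theorem for the spectrum in [12].

Let $X^*$ denote the set of all $x$ that occur in a solution. Following Fischer, Jelitte, and Schönefeld [6], we eliminate $\lambda$ and put, for $x\neq0$,

$$f(x):=\frac{x^\top Ax}{x^\top Bx},\qquad H(x):=(f(x)B-A)x,\qquad F(x):=x-\Pi_K(x-H(x)),$$

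where $\Pi_K$ is the Euclidean projection onto $K$. Then $X^*=F^{-1}(0)$. We say that $F$ provides a *local error bound of order* $p\ge1$ at $x^*\in X^*$ if, for some $c>0$,

$$c\operatorname{dist}[x,X^*]^p\le\|F(x)\|\quad\text{for all }x\text{ near }x^*. \tag{1.1}$$

Bounds of this kind govern the speed of algorithms. For $p=1$, they can replace nonsingularity assumptions in Newton-type methods [4].

If $K=\mathbb R^n_+$, then $F(x)=\min\{x,H(x)\}$, and [6, Corollary 3.18] gives (1.1) with $p=1$. No condition on $A$, $B$, or $x^*$ beyond the standing ones is needed. The result can therefore be read as a property of the orthant itself, and we ask how this property depends on the cone. Let us say that $K$ *admits the order* $p$ if (1.1) holds for all $A$, $B$, and $x^*\in X^*$. The constant and the neighborhood may depend on these data.

For $n\ge3$, we call $K$ *smooth* if it is pointed, has interior points, and $\partial K\setminus\{0\}$ is a $C^\infty$ hypersurface. We call $K$ *ellipsoidal* if it is the image of the Lorentz cone $\{(x_0,y)\mid\|y\|\le x_0\}$ under a nonsingular linear mapping.

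Our first contribution (Section 2) concerns low orders. Exactly the polyhedral cones admit the order 1, and no other semialgebraic cone admits an order below 3. Ellipsoidal cones admit the order 3 in all dimensions.

One might expect cones near the Lorentz cone to behave similarly. Our second and main contribution (Sections 3 and 4) shows that they do not. A smooth cone that is not ellipsoidal admits no order below

$$k_n:=\max\Big\{4,\ 2\Big\lfloor\frac{n-2}{3}\Big\rfloor\Big\}. \tag{1.2}$$

The error bound fails even at a strictly complementary solution that is isolated up to scaling, and $B$ may be prescribed. Thus, among smooth cones, only the ellipsoidal ones allow an order that stays bounded as $n\to\infty$. We also give smooth nonellipsoidal cones that admit the order $1584\,n$. Hence the growth in (1.2) is correct, although we do not determine the best constant factor.

The closest earlier results beyond [6] concern quadratic functions on Euclidean spheres and balls. The Łojasiewicz exponent $3/4$, which corresponds to the order 3, was obtained in [7] for spheres and in [8] for global minimizers of the trust region subproblem. Chen, Pan, and Qi [3] extend it to piecewise linear-quadratic functions on the sphere. They also obtain the exponent $1/2$ for quadratic forms on spherical polyhedra. Our upper bounds in Section 2 are counterparts of these results for the EiCP. For feasibility problems over an $\ell_\alpha$-norm cone, optimal exponents are given in [10]. All these exponents are independent of the dimension. We are not aware of an earlier lower bound that grows with $n$ and applies to every smooth nonellipsoidal cone.

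## 2. Cones that admit a low order

We begin with two reformulations of (1.1). They are then applied to polyhedral and to ellipsoidal cones.

**2.1. Preliminaries.** Constants hidden in $O(\cdot)$ may depend on $K$, $A$, $B$, and $x^*$. Let

$$\Gamma:=\{(x,w)\in K\times K^*\mid x^\top w=0\}.$$

Recall that $(x,w)\in\Gamma$ if and only if $x=\Pi_K(x-w)$. Since $\Pi_K$ is nonexpansive,

$$\|F(x)\|\le\|H(x)-w\|\quad\text{for all }(x,w)\in\Gamma\text{ with }x\ne0. \tag{2.1}$$

Moreover, the symmetry of $A$ and $B$ yields

$$H(x)=-\tfrac12\,(x^\top Bx)\,\nabla f(x). \tag{2.2}$$

**Lemma 2.1.** *The bound (1.1) holds if and only if*
$$\operatorname{dist}[x,X^*]^p=O(\|H(x)-w\|)\quad\text{as }(x,w)\to(x^*,H(x^*))\text{ in }\Gamma .$$
*Its validity does not change if $K,A,B,x^*$ are replaced by $P^{-1}K$, $P^\top AP$, $P^\top BP$, $P^{-1}x^*$ with a nonsingular matrix $P$.*

*Proof.* Necessity follows from (2.1). For sufficiency, take $x$ near $x^*$ and put $\bar x:=x-F(x)$ and $w:=H(x)-F(x)$. Then $(\bar x,w)\in\Gamma$ and $\|H(\bar x)-w\|=O(\|F(x)\|)$. Hence
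$$\operatorname{dist}[x,X^*]\le\|F(x)\|+O(\|F(x)\|^{1/p}).$$
The last assertion follows because the replacement transforms $x$, $w$, $H(x)$ into $P^{-1}x$, $P^\top w$, $P^\top H(x)$. □

The next lemma allows us to freeze the eigenvalue. For given $x^*\in X^*$, let

$$M:=f(x^*)B-A,\qquad X_M:=\{x\mid (x,Mx)\in\Gamma\}\subset X^*\cup\{0\}.$$

**Lemma 2.2.** *Suppose that $K$ is polyhedral, or that $K$ is smooth and $\partial K\setminus\{0\}$ is real-analytic. Then (1.1) holds if*

$$\operatorname{dist}[x,X_M]^p=O(r),\quad r:=\|Mx-w\|,\qquad\text{as }(x,w)\to(x^*,Mx^*)\text{ in }\Gamma. \tag{2.3}$$

*Proof.* There are finitely many analytic manifolds through $x^*$ such that, for each $(x,w)\in\Gamma$ with $x$ near $x^*$, one of them contains $x$ and has $w$ as a normal vector at $x$. In the first case, take the linear hulls of the faces containing $x^*$. In the second case, take $\mathbb R^n$ and, if $x^*\in\partial K$, also $\partial K\setminus\{0\}$.

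On such a manifold $\mathcal N$, (2.2) gives $\|\nabla_{\mathcal N}f(x)\|=O(\|H(x)-w\|)$. The Łojasiewicz gradient inequality [11] states that $|f(x)-f(x^*)|^\theta=O(\|\nabla_{\mathcal N}f(x)\|)$ for some $\theta\in(0,1)$. Therefore,
$$r\le\|H(x)-w\|+|f(x)-f(x^*)|\,\|Bx\|=O(\|H(x)-w\|),$$
and Lemma 2.1 applies. □

**2.2. Polyhedral cones.** Matrices of rank one suffice to detect polyhedrality.

**Lemma 2.3.** *Let $u\in K^*$, $A:=-uu^\top$, $B:=I$, and $0\ne x^*\in K\cap u^\perp$. Then*
$$H(x)=(u^\top x)u-(u^\top x)^2\|x\|^{-2}x,$$
*and $X^*$ coincides with $K\cap u^\perp$ near $x^*$.*

*Proof.* The formula is immediate and shows that the nonzero elements of $K\cap u^\perp$ belong to $X^*$. If $x\in X^*$ is near $x^*$, then $0\le H(x)^\top x^*=-(u^\top x)^2\|x\|^{-2}x^\top x^*$, which forces $u^\top x=0$. □

**Theorem 2.4.** *The cone $K$ admits the order 1 if and only if it is polyhedral.*

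*Proof.* If $K$ is polyhedral, the graph of $q\mapsto\{x\mid(x,Mx+q)\in\Gamma\}$ is a finite union of polyhedra. Such a multifunction is locally upper Lipschitzian at each point [14, Proposition 1]. At $q=0$, this gives (2.3) with $p=1$.

Conversely, let $K$ admit the order 1, and take $u\in K^*$. For the matrices in Lemma 2.3, (2.1) with $w=0$ gives $\|F(x)\|\le\|u\|\,u^\top x$ on $K\setminus\{0\}$. By Lemma 2.3, compactness, and homogeneity, there is $\kappa>0$ with
$$\operatorname{dist}[x,K\cap u^\perp]\le\kappa\,u^\top x\quad\text{for all }x\in K.$$
Any $v\in\operatorname{cl}(K^*+\mathbb Ru)$ is nonnegative on $K\cap u^\perp$. Thus $v+\kappa\|v\|u\in K^*$, so that $K^*+\mathbb Ru$ is closed.

It remains to see that a closed convex cone $D$ is polyhedral if $D_u:=D+\mathbb Ru$ is closed for all $u\in D$. Criteria of this type go back to Klee [9], and we include a proof by induction on the codimension of $L:=D\cap(-D)$. The case $D=L$ is trivial. For $u\in D\setminus L$, the cone $D_u$ has a larger lineality space. It inherits the hypothesis, since $D_u+\mathbb Rv=D_{u+v}$ for $v\in D$. Hence $D_u$ has finitely many generators $v_j$, which we scale so that $u+v_j\in D$. The polytope $u+\operatorname{conv}\{0,v_1,v_2,\dots\}$ lies in $D$ and is a neighborhood of $u$ relative to $u+D_u\supset D$. Finitely many such polytopes cover the unit sphere of $D\cap L^\perp$. Their vertices and $L$ generate $D$. □

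**2.3. Ellipsoidal cones.** The next lemma extends an example on the circle that is attributed to Pong in [7].

**Lemma 2.5.** *If $K$ is semialgebraic and not polyhedral, then it admits no order below 3.*

*Proof.* The relative boundary of $K$ is a finite union of connected smooth manifolds, and those of dimension $\dim K-1$ are dense in it [2]. If each of the latter were flat, $K$ would be an intersection of finitely many halfspaces of its linear hull. Hence one of them, say $\mathcal N$, has a nonzero second fundamental form at some $x^*\ne0$.

Let $\nu(x)\in K^*$ be the inner unit normal of $\mathcal N$ within the linear hull of $K$, and apply Lemma 2.3 with $u:=\nu(x^*)$. There is a smooth curve $x(s)$ in $\mathcal N$ with $x(0)=x^*$ and $u^\top x(s)=\kappa s^2+O(|s|^3)$, where $\kappa>0$. With $w:=(u^\top x(s))\,\nu(x(s))$, (2.1) gives $\|F(x(s))\|=O(|s|^3)$.

Near $x^*$, the set $X^*$ lies in $\mathcal N$ and consists of zeros of the smooth nonnegative function $x\mapsto u^\top x$ on $\mathcal N$. Thus $u^\top x(s)=O(\operatorname{dist}[x(s),X^*]^2)$, that is, $|s|=O(\operatorname{dist}[x(s),X^*])$. □

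**Theorem 2.6.** *An ellipsoidal cone in $\mathbb R^n$, $n\ge3$, admits the order $p$ if and only if $p\ge3$.*

*Proof.* By Lemmas 2.1, 2.2, and 2.5, it suffices to verify (2.3) with $p=3$ for the Lorentz cone. Let $J:=\operatorname{diag}(1,-1,\dots,-1)$. By homogeneity, we may assume $x=(1,y)$ and $x^*=(1,y^*)$. We have $w=\mu Jx$ with $\mu\ge0$, where $\mu>0$ implies $x\in\partial K$. Likewise, $Mx^*=\mu^*Jx^*$, and $\delta:=\mu-\mu^*$ tends to zero. Put

$$K_0:=\partial K\ \text{ if }\mu^*>0,\qquad K_0:=K\ \text{ if }\mu^*=0, \tag{2.4}$$

and $L:=\ker(M-\mu^*J)$. Then $x\in K_0$ and $x^*\in L\cap K_0\subset X_M$. From $\|(M-\mu^*J)x-\delta Jx\|=r$ and symmetry, we get

$$\operatorname{dist}[x,L]=O(r+|\delta|),\qquad |\delta|\,|l^\top Jx|\le r\|l\|\quad\text{for all }l\in L. \tag{2.5}$$

Suppose first that $v^\top Jx^*\ne0$ for some $v\in L$. Then $\delta=O(r)$, and the projection $l$ of $x$ onto $L$ satisfies $\|x-l\|=O(r)$. Since $v^\top Jl$ stays away from zero, there is $\tau=O(r)$ with $(l+\tau v)^\top J(l+\tau v)=x^\top Jx$. Thus $l+\tau v\in L\cap K_0$ and $\operatorname{dist}[x,X_M]=O(r)$.

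Now suppose that $L\perp Jx^*$. Then $\|y^*\|=1$, and $u:=x-x^*$ satisfies $Ju=-u$. If $l$ denotes the projection of $u$ onto $L$, then

$$\tfrac12\|u\|^2\le1-y^\top y^*=x^\top Jx^*=(u-l)^\top Jx^*=O(r+|\delta|). \tag{2.6}$$

In particular, (2.5) for the vector $x^*\in L$ gives $|\delta|\,\|u\|^2=O(r)$. If $\|u-l\|\ge\|u\|/2$, we conclude that $\|u\|^3=O((r+|\delta|)\|u\|^2)=O(r)$. Otherwise, $\|l\|>\|u\|/2$. Since $l^\top Jx=l^\top Ju=-\|l\|^2$, (2.5) yields $|\delta|\,\|u\|\le2r$. Multiplying (2.6) by $\|u\|$, we again obtain $\|u\|^3=O(r)$. □

## 3. Contact of quadrics with a convex hypersurface

This section shows that a positively curved hypersurface that is not a quadric is touched by some quadric to high order. We first recall when a degenerate critical point survives perturbations, and we construct two model functions with such points. We then show that one of the two models arises from the hypersurface by an anisotropic rescaling. Smooth always means $C^\infty$.

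**3.1. Degenerate critical points.** The following definition describes Arnold's singularities $\mathsf A_k$. The lemma after it is an instance of the stability of versal unfoldings [1].

**Definition 3.1.** Let $k\ge2$. A smooth function $g$ has an *$\mathsf A_k$-point at* $y^*\in\mathbb R^d$ *along* a smooth curve $\gamma$ with $\gamma(0)=y^*$ if $g(y^*)=0$, $\dim\ker\nabla^2g(y^*)\le1$, and
$$\nabla g(\gamma(s))=s^ka+O(|s|^{k+1})\quad\text{with }a^\top\gamma'(0)\ne0.$$
Functions $\phi_1,\dots,\phi_k$ *unfold* this point if no nontrivial linear combination of the $\phi_i(\gamma(s))$ is $O(|s|^k)$.

An $\mathsf A_k$-point is preserved by affine changes of coordinates. Since $g(\gamma(s))=O(|s|^{k+1})$, it is also preserved if $g$ is multiplied by a smooth function without zeros.

**Lemma 3.2.** *Suppose that $g_0$ has an $\mathsf A_k$-point at $y^*$. Then the following statements are valid:*

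a) *$y^*$ is an isolated critical point of $g_0$.*

b) *Let $g_\varepsilon(y)$ and $\phi_{1,\varepsilon}(y),\dots,\phi_{k,\varepsilon}(y)$ be smooth in $(\varepsilon,y)$ near $(0,y^*)$, and let the $\phi_{i,0}$ unfold the point. Then there are $c(\varepsilon)\to0$ and $y_\varepsilon\to y^*$ such that $g_\varepsilon+\sum_ic_i(\varepsilon)\phi_{i,\varepsilon}$ has an $\mathsf A_k$-point at $y_\varepsilon$ for all small $\varepsilon$.*

*Proof.* Choose affine coordinates $(s,\xi)\in\mathbb R\times\mathbb R^{d-1}$ with $y^*=0$ and $\gamma'(0)=(1,0)$, and parametrize $\gamma$ by its first coordinate. Since $k\ge2$, the first row and column of $\nabla^2g_0(0)$ vanish. Hence $\nabla^2_{\xi\xi}g_0(0)$ is nonsingular. For $G:=g_\varepsilon+\sum_i c_i\phi_{i,\varepsilon}$, the equation $\nabla_\xi G=0$ therefore has a locally unique smooth solution $\xi(\varepsilon,c,s)$. Let $\widehat G(\varepsilon,c,s)$ be the value of $G$ there.

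We have $\gamma(s)=(s,\xi(0,0,s))+O(|s|^k)$. As the gradient of $\partial_sg_0$ vanishes at the origin,
$$\partial_s\widehat G(0,0,s)=\partial_sg_0(\gamma(s))+O(|s|^{k+1})=a_1s^k+O(|s|^{k+1}),\qquad a_1\ne0 .$$
This proves a).

For b), consider the equations $\partial_s^j\widehat G=0$, $j=0,\dots,k$, in the unknowns $(c,s)$. They hold at the origin. There, their derivative with respect to $s$ is $(0,\dots,0,k!\,a_1)$. Moreover,
$$\partial_{c_i}\widehat G(0,0,s)=\phi_{i,0}(\gamma(s))+O(|s|^k),$$
so the Jacobian of the first $k$ equations with respect to $c$ is nonsingular. The implicit function theorem provides a solution for all small $\varepsilon$, and $\partial_s^{k+1}\widehat G\ne0$ at this solution. We obtain an $\mathsf A_k$-point along the curve $s\mapsto(s,\xi(\varepsilon,c(\varepsilon),s))$. □

**3.2. Two model functions.** For a function $h$ of $y\in\mathbb R^d$, let $\mathcal Q(h)$ be the space of all functions $q(y,h(y))$, where $q(y,\eta)$ is a polynomial of degree at most two. We write
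$$y=(t,z,v)\in\mathbb R\times\mathbb R^N\times\mathbb R^{d-1-N},\qquad N\ge1.$$
A quadratic form is called *balanced* if it is nondegenerate and its numbers of positive and negative eigenvalues differ by at most one.

**Lemma 3.3.** *If $Q$ is a balanced form on $\mathbb R^N$, then some $g\in tQ(z)+\mathcal Q(t^2)$ has an $\mathsf A_{N+3}$-point that is unfolded by functions in $\mathcal Q(t^2)$.*

*Proof.* Consider the partial fraction expansion
$$R(t):=\frac{t^{N+4}}{\prod_{i=1}^N(t+i)}=P(t)+\sum_{i=1}^N\frac{\rho_i}{t+i}.$$
Here $\deg P=4$, so that $P\in\mathcal Q(t^2)$. The $\rho_i$ are nonzero and alternate in sign. After a linear change of $z$, and possibly a change of the sign of $Q$ and $g$, we may assume $Q(z)=-\sum_i\rho_iz_i^2$. Put
$$g:=P(t)-\sum_{i=1}^N\rho_i\big((t+i)z_i^2-2z_i\big)+\|v\|^2 .$$
Along the curve $t=s$, $z_i=1/(s+i)$, $v=0$, we have $g=R(s)$ and $\nabla g=(R'(s),0,0)$. The Hessian with respect to $(z,v)$ is nonsingular. Thus $s=0$ gives an $\mathsf A_{N+3}$-point.

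On this curve, a nontrivial combination of $1,t,t^2,z_1,\dots,z_N$ is a nonzero polynomial of degree at most $N+2$ divided by $\prod_i(s+i)$. Hence these functions unfold the point. □

In the second model, residues of alternating sign are not available. We therefore arrange that the function to be approximated is an integral with respect to a positive measure, and we use Gaussian quadrature.

**Lemma 3.4.** *If $\alpha\ne0$, then some $g\in\alpha t^3+\mathcal Q(\|z\|^2)$ has an $\mathsf A_{2N+2}$-point that is unfolded by functions in $\mathcal Q(\|z\|^2)$.*

*Proof.* We may assume $\alpha=-1/3$. Let $\sigma$ be the probability measure on $(0,1)$ with density proportional to $\tau^{1/2}(1-\tau)^{3/2}$. The beta integral and the binomial series give
$$\int\frac{d\sigma(\tau)}{\tau}=6,\qquad\int\frac{d\sigma(\tau)}{(1+s\tau)^4}=(1+s)^{-3/2}\quad\text{for }|s|<1 .$$
The $N$-point Gaussian rule for $\sigma$ has distinct nodes $\tau_i\in(0,1)$ and weights $\omega_i>0$. It is exact for polynomials of degree at most $2N-1$, but not for $\tau^{2N}$, see [16, Section 3.4]. Put $\zeta_i:=\sqrt{\omega_i/24}\,/\tau_i$ and
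$$\psi(s):=\sqrt{1+s}+\sum_{i=1}^N\frac{\zeta_i^2}{(1+s\tau_i)^2}.$$
Then
$$-4\psi''(s)=(1+s)^{-3/2}-\sum_i\omega_i(1+s\tau_i)^{-4}$$
has a zero of exact order $2N$ at $s=0$. Hence, for some $\kappa\ne0$,

$$\psi(s)=\psi(0)+\theta s+\kappa s^{2N+2}+O(|s|^{2N+3}),\qquad\theta=\frac12-\frac1{12}\sum_i\frac{\omega_i}{\tau_i}. \tag{3.1}$$

The polynomial $\big(1-\prod_i(1-\tau/\tau_i)^2\big)/\tau$ has degree $2N-1$. It equals $1/\tau$ at the nodes and is smaller elsewhere on $(0,1)$. Thus $\sum_i\omega_i/\tau_i<6$, and $\theta>0$.

Now define $\mu:=1+(t+\|z\|^2-\psi(0))/\theta$ and
$$g:=-\frac{t^3}3+\frac\theta2\mu^2+\sum_{i=1}^N\Big(\Big(\frac1{\tau_i}-1\Big)z_i^2-\frac{2\zeta_i}{\tau_i}z_i\Big)+\|v\|^2+c_0 .$$
This function belongs to $-t^3/3+\mathcal Q(\|z\|^2)$, and

$$\partial_tg=\mu-t^2,\qquad\partial_{z_i}g=2\Big(\mu-1+\frac1{\tau_i}\Big)z_i-\frac{2\zeta_i}{\tau_i},\qquad\nabla_vg=2v. \tag{3.2}$$

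Let $\gamma$ be the curve $t=\sqrt{1+s}$, $z_i=\zeta_i/(1+s\tau_i)$, $v=0$, and choose $c_0$ so that $g(\gamma(0))=0$. By (3.1) and (3.2),
$$\nabla g(\gamma(s))=(\mu-1-s)\,(1,2z,0)=\frac\kappa\theta\,s^{2N+2}(1,2\zeta,0)+O(|s|^{2N+3}),$$
where $(1,2\zeta,0)^\top\gamma'(0)=\psi'(0)=\theta\ne0$.

Let $(\dot t,\dot z,\dot v)\in\ker\nabla^2g(\gamma(0))$, and let $\dot\mu$ be the derivative of $\mu$ in this direction. Differentiating (3.2) gives $\dot t=\dot\mu/2$, $\dot z_i=-\tau_i\zeta_i\dot\mu$, and $\dot v=0$. So the kernel has dimension at most one, and $\gamma(0)$ is an $\mathsf A_{2N+2}$-point.

Finally, on $\gamma$, a nontrivial combination of the $2N+2$ functions $1,t^2,z_i,z_i^2$ is a nonzero polynomial of degree at most $2N+1$ divided by $\prod_i(1+s\tau_i)^2$. Hence these functions unfold the point. □

**3.3. Cubic forms.** Recall from (1.2) that $k_{d+2}=\max\{4,2\lfloor d/3\rfloor\}$.

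**Lemma 3.5.** *Let $C$ be a cubic form on $\mathbb R^d$, $d\ge2$, that is not divisible by $\|y\|^2$. Then there are $N\ge1$, orthonormal coordinates $(t,z,v)$ with $z\in\mathbb R^N$, and a linear form $\ell$ such that $\widetilde C(y):=C(y)-\ell(y)\|y\|^2$ has one of the following properties:*

a) *$\widetilde C(t,z,0)=tQ(z)+\widetilde C(0,z,0)$ with a balanced form $Q$, and $N+3\ge k_{d+2}$.*

b) *$\widetilde C(t,z,0)=\alpha t^3$ with $\alpha\ne0$, and $2N+2\ge k_{d+2}$.*

*Proof.* In each case below, we specify a unit vector $e$ for the $t$-axis and a subspace $Z\subset e^\perp$ for $z$. Write $C(y)=T(y,y,y)$ with a symmetric trilinear form $T$. For $y\ne0$, define $\beta(y):=C(y)/\|y\|^2$ and the symmetric matrix $E(y)$ by
$$z^\top E(y)z=3T(y,z,z)-\beta(y)\|z\|^2 .$$
If $\|e\|=1$ and $z\perp e$, the choice $\ell(te+z):=C(e)t+3T(e,e,z)$ gives

$$\widetilde C(te+z)=t\,z^\top E(e)z+\widetilde C(z). \tag{3.3}$$

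Let first $d\le8$, so that $k_{d+2}=4$. If $E(e)$ vanished as a form on $e^\perp$ for all unit vectors $e$, taking traces would give $(d+2)C(e)=3\operatorname{tr}T(e,\cdot,\cdot)$. The right-hand side is linear in $e$, so $\|y\|^2$ would divide $C$. Hence (3.3) yields a) with $N=1$.

From now on, let $d\ge9$ and $m:=\lfloor d/3\rfloor-1\ge2$. Then $k_{d+2}=2m+2$ and $d\ge3m+3$. Suppose that some $E(e)$ has more than $m$ positive and more than $m$ negative eigenvalues. Then $e^\perp$ contains a subspace of dimension $2m$ on which $E(e)$ is balanced, and a) follows from (3.3). We assume that there is no such $e$ and prove b) with $N=m$.

Let $\Omega_+$ and $\Omega_-$ consist of all $y\ne0$ for which $E(y)$ has at most $m$ positive and at most $m$ negative eigenvalues, respectively. These sets are relatively closed and cover $\mathbb R^d\setminus\{0\}$. Since $E(\tau y)=\tau E(y)$ for $\tau\ne0$, we have $\Omega_-=-\Omega_+$. By connectedness, every circle centered at the origin meets $\Omega:=\Omega_+\cap\Omega_-$.

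The set $\Omega$ is semialgebraic and invariant under nonzero scalings. If $0\neq y_0\notin\Omega$, the projection along $y_0$ therefore maps $\Omega$ onto $y_0^\perp\setminus\{0\}$. Whether or not such a $y_0$ exists, we get $\dim\Omega\ge d-1$. On $\Omega$, the rank of $E$ is at most $2m$. Partitioning $\Omega$ by this rank and stratifying [2], we find a smooth hypersurface on which $E$ has constant rank at most $2m$.

Take a point $y_1$ of this hypersurface. Let $V$ be the tangent hyperplane, $Z_0:=\ker E(y_1)$, and $\ell_0:=\beta'(y_1)$. As the rank is constant, each $z\in Z_0$ extends smoothly to a kernel vector of $E$ along the hypersurface. Differentiating $z^\top Ez=0$ yields

$$3T(y,z,z)=\ell_0(y)\|z\|^2\quad\text{for all }y\in V,\ z\in Z_0. \tag{3.4}$$

Suppose that $\alpha:=C(e)-\ell_0(e)\ne0$ for some unit vector $e\in V$. The subspace
$$\{z\in Z_0\cap V\cap e^\perp\mid 9T(e,e,z)=\ell_0(z)\}$$
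has dimension at least $d-2m-3\ge m$. For its elements, (3.4) gives
$$C(te+z)=\alpha t^3+\big(\ell_0(e)t+\tfrac13\ell_0(z)\big)(t^2+\|z\|^2),$$
and b) follows.

Otherwise, $C-\ell_0\|y\|^2$ vanishes on $V=u^\perp$, where $u\neq0$. Hence
$$C(y)=\ell(y)\|y\|^2+(u^\top y)\,y^\top Py$$
with a linear form $\ell$ and a symmetric matrix $P$. Changing $\ell$ by a multiple of $u^\top y$, we may assume that the $\lceil d/2\rceil$-th smallest eigenvalue of $P$ is zero. Then $y^\top Py$ vanishes on a subspace $Z_1$ of dimension $\lceil d/2\rceil\ge m+3$. By assumption, $P\ne0$. Choose a unit vector $e$ with $\alpha:=(u^\top e)\,e^\top Pe\ne0$. For all $z\in Z_1$ orthogonal to $u$, $e$, and $Pe$, we have $\widetilde C(te+z)=\alpha t^3$. This again gives b). □

The next lemma is a form of the classical theorem of Maschke, Pick, and Berwald, see [13]. We include a short proof.

**Lemma 3.6.** *Let $h$ be smooth with positive definite Hessian on an open ball in $\mathbb R^d$, $d\ge2$. If the cubic form $h'''(y)$ is divisible by the quadratic form $h''(y)$ at every point $y$, then the graph of $h$ lies in a quadric.*

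*Proof.* Subscripts on $h$, $\omega$, and $\sigma$ denote partial derivatives, and $(h^{jk})$ is the inverse Hessian. By assumption, $h_{ijk}=\ell_ih_{jk}+\ell_jh_{ik}+\ell_kh_{ij}$ for certain functions $\ell_i$. Contraction with $h^{jk}$ gives $\ell_i=-\omega_i/\omega$, where $\omega:=(\det\nabla^2h)^{-1/(d+2)}$. Thus

$$\omega h_{ijk}+\omega_ih_{jk}+\omega_jh_{ik}+\omega_kh_{ij}=0. \tag{3.5}$$

Differentiating with respect to $y_l$ and antisymmetrizing in $k,l$, we get
$$\omega_{il}h_{jk}+\omega_{jl}h_{ik}=\omega_{ik}h_{jl}+\omega_{jk}h_{il}.$$
Contraction with $h^{jk}$ shows that $\omega_{il}=\sigma h_{il}$ for a smooth function $\sigma$. Another differentiation gives $\sigma_kh_{ij}=\sigma_jh_{ik}$. Contracting with $h^{ij}$, we find $(d-1)\sigma_k=0$. Hence $\omega=\sigma h+a^\top y+b$ with constants $\sigma,a,b$. By (3.5), all third derivatives of $\frac\sigma2h^2+(a^\top y+b)h$ vanish. So this function is a polynomial of degree at most two in $y$. The resulting quadratic relation is nontrivial because $\omega>0$. □

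**3.4. Contact of high order.** We can now combine these results.

**Theorem 3.7.** *Let $d\ge1$, and let $h(y)=\|y\|^2+O(\|y\|^3)$ be smooth near $0\in\mathbb R^d$. Suppose that there is no neighborhood of $0$ over which the graph of $h$ lies in a quadric. Then, arbitrarily close to $0$, there is a point $y^*$ with the following property. For some $k\ge k_{d+2}$ and some polynomial $q(y,\eta)$ of degree at most two, $q(y,h(y))$ has an $\mathsf A_k$-point at $y^*$, and $\partial_\eta q(y^*,h(y^*))>0$.*

*Proof.* Let $d=1$. The functions $1,y,y^2,yh,h^2$ vanish at $0$ to the orders $0,\dots,4$, so their Wronskian is nonzero near $0$. The Wronskian of these functions and $h$ does not vanish identically near $0$, since otherwise $h$ would be a linear combination of them. At a point $y^*$ where both Wronskians are nonzero, subtract from $h$ the combination with the same Taylor polynomial of degree four. The difference has a zero of exact order five, which is an $\mathsf A_4$-point. The coefficients of the combination stay bounded as $y^*\to0$. Hence $\partial_\eta q(y^*,h(y^*))\to1$.

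Let $d\ge2$. By Lemma 3.6, divisibility fails at points arbitrarily close to $0$. We move such a point to the origin, change $y$ linearly, and subtract an affine function from $h$. This does not affect the assertion and gives
$$h(y)=\|y\|^2+C(y)+O(\|y\|^4)$$
with $C$ as in Lemma 3.5. With the coordinates and the form $\ell$ of that lemma, put
$$G(y):=h(y)-\|y\|^2-\ell(y)h(y)=\widetilde C(y)+O(\|y\|^4).$$
According to the two cases of the lemma, define
$$\begin{aligned}
&\text{a)}\quad\Lambda_\varepsilon(t,z,v):=(\varepsilon^3t,\varepsilon^4z,\varepsilon^6v),&&(i,j):=(6,11),\\
&\text{b)}\quad\Lambda_\varepsilon(t,z,v):=(\varepsilon^5t,\varepsilon^4z,\varepsilon^8v),&&(i,j):=(8,15).
\end{aligned}$$
Under this scaling, $tQ(z)$ in case a) and $\alpha t^3$ in case b) are multiplied by $\varepsilon^j$. All other terms of $\widetilde C$, and the remainder $O(\|y\|^4)$, become $O(|\varepsilon|^{j+1})$. By Taylor's theorem in $\varepsilon$, the functions
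$$h_\varepsilon:=\varepsilon^{-i}h\circ\Lambda_\varepsilon,\qquad G_\varepsilon:=\varepsilon^{-j}G\circ\Lambda_\varepsilon$$
extend smoothly to $\varepsilon=0$, jointly in $(\varepsilon,y)$. We have $(h_0,G_0)=(t^2,tQ(z))$ in case a), and $(h_0,G_0)=(\|z\|^2,\alpha t^3)$ in case b).

Lemma 3.3 or Lemma 3.4 provides $k\ge k_{d+2}$ and polynomials $q_0,\dots,q_k$ of degree at most two such that $G_0+q_0(y,h_0)$ has an $\mathsf A_k$-point unfolded by $q_1(y,h_0),\dots,q_k(y,h_0)$. Apply Lemma 3.2 b) with $G_\varepsilon,h_\varepsilon$ in place of $G_0,h_0$. For small $\varepsilon>0$, we obtain a polynomial $\tilde q_\varepsilon$ of degree at most two such that $G_\varepsilon+\tilde q_\varepsilon(y,h_\varepsilon)$ has an $\mathsf A_k$-point $y_\varepsilon$. Both $y_\varepsilon$ and the coefficients of $\tilde q_\varepsilon$ stay bounded. Now put
$$q(y,\eta):=\eta-\|y\|^2-\ell(y)\eta+\varepsilon^j\,\tilde q_\varepsilon(\Lambda_\varepsilon^{-1}y,\varepsilon^{-i}\eta).$$
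Then $q(y,h(y))$ has an $\mathsf A_k$-point at $y^*:=\Lambda_\varepsilon y_\varepsilon$. As $\varepsilon\to0$, we have $y^*\to0$ and
$$\partial_\eta q(y^*,h(y^*))=1-\ell(y^*)+O(\varepsilon^{j-i})\to1 .\qquad\square$$

**Remark 3.8.** At an $\mathsf A_k$-point, an inequality $|g|^\theta=O(\|\nabla g\|)$ requires $\theta\ge k/(k+1)$. Thus the exponent $3/4$ for quadratic functions on spheres [7] fails on every hypersurface covered by Theorem 3.7, and the exponent needed tends to 1 as $d\to\infty$. □

## 4. A local study of nonellipsoidal cones

The first subsection turns Theorem 3.7 into a lower bound for the order. The second one shows that the growth of this bound cannot be improved, and the last one treats norm cones. Throughout, $n\ge3$ and $d:=n-2$.

**4.1. Lower bounds for the order.** Only a small piece of the boundary of $K$ is needed.

**Definition 4.1.** A point $\bar x\in\partial K$ is called *curved* if, in suitable linear coordinates $(x_0,y,\eta)\in\mathbb R\times\mathbb R^d\times\mathbb R$, we have $\bar x=(1,0,0)$ and $K$ coincides near $\bar x$ with
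$$\{\tau(1,y,\eta)\mid\tau>0,\ \eta\ge h(y)\},$$
where $h(y)=\|y\|^2+O(\|y\|^3)$ is smooth. It is called *nonquadric* if no nonzero quadratic form vanishes on a neighborhood of $\bar x$ in $\partial K$.

**Theorem 4.2.** *Suppose that $K$ has a curved nonquadric point. Then, for every symmetric positive definite $B$, there are a symmetric $A$ and $x^*\in X^*$ with the following properties:*

a) *$x^*$ is a smooth boundary point of $K$ with $H(x^*)\ne0$, and $X^*$ coincides with the ray $\mathbb R_+x^*$ near $x^*$.*

b) *$F$ provides no local error bound of an order $p<k_n$ at $x^*$.*

*Proof.* By Lemma 2.1, we may use the coordinates of Definition 4.1. Take $q$, $y^*$, and $k\ge k_n$ from Theorem 3.7. Define $A$ by $x^\top Ax=-q(y,\eta)$ for $x=(1,y,\eta)$, and put
$$x(y):=(1,y,h(y)),\qquad\nu(y):=(y^\top\nabla h(y)-h(y),\,-\nabla h(y),\,1),\qquad x^*:=x(y^*).$$
The vector $\nu(y)$ is an inner normal of $K$ at $x(y)$, so $(x(y),\nu(y))\in\Gamma$. The function
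$$g(y):=f(x(y))=-\frac{q(y,h(y))}{x(y)^\top Bx(y)}$$
has an $\mathsf A_k$-point at $y^*$ along some curve $\gamma$.

Let $\mu(y)$ be the last component of $H(x(y))$. Since $f(x^*)=0$, we have $\mu(y^*)=\frac12\partial_\eta q(y^*,h(y^*))>0$. The vector $H(x(y))-\mu(y)\nu(y)$ is orthogonal to $x(y)$ and to the last unit vector. By (2.2), its inner products with the vectors $\partial_ix(y)$ are $O(\|\nabla g(y)\|)$. These $n$ vectors form a basis, whence

$$\|H(x(y))-\mu(y)\nu(y)\|=O(\|\nabla g(y)\|). \tag{4.1}$$

In particular, $x^*\in X^*$ and $H(x^*)\ne0$.

If $x\in X^*$ is near $x^*$, then $H(x)\neq0$. Hence $x$ is a boundary point $\tau x(y)$, and $H(x)$ is normal to $\partial K$ there. By (2.2), $\nabla g(y)=0$, and Lemma 3.2 a) gives $y=y^*$. This proves a).

By a) and $\gamma'(0)\ne0$, we have $\operatorname{dist}[x(\gamma(s)),X^*]\ge c|s|$ for some $c>0$ and all small $s$. On the other hand, (2.1) and (4.1) give $\|F(x(\gamma(s)))\|=O(|s|^k)$. Thus (1.1) requires $p\ge k$. □

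**Lemma 4.3.** *The following statements are valid:*

a) *If a curved point is not nonquadric, then $\partial K$ coincides near this point with the boundary of an ellipsoidal cone.*

b) *A smooth cone that is not ellipsoidal has a curved nonquadric point.*

*Proof.* Suppose that $q(y,h(y))=0$ near $0$ for some $q\ne0$ of degree at most two. Comparing Taylor coefficients up to degree two gives $q=e(\eta-\|y\|^2)+\eta(b^\top y+c\eta)$. If $e=0$, then $b^\top y+ch(y)=0$, and $q=0$ would follow. So we may take $e=1$. The corresponding quadratic form $\eta(x_0+b^\top y+c\eta)-\|y\|^2$ has signature $(1,n-1)$, which proves a).

For a smooth cone, the curved points are those at which the second fundamental form of $\partial K$ has rank $n-2$. Such a point exists: in a compact base of $K$, take a point farthest from a given point of the base. Assume that no curved point is nonquadric. By a), there is an ellipsoidal cone $K'$ for which
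$$U:=\{x\in\partial K\setminus\{0\}\mid\partial K\text{ and }\partial K'\text{ coincide near }x\}$$
is nonempty. This set is open in $\partial K\setminus\{0\}$.

A nonzero limit point $x$ of $U$ lies on $\partial K'$, so it is curved by continuity of the second fundamental forms. By a), $\partial K$ coincides near $x$ with the boundary of an ellipsoidal cone $K''$. Since $\partial K'$ and $\partial K''$ share an open piece, $K''=K'$ and $x\in U$. As $\partial K\setminus\{0\}$ is connected, it equals $U$. It is thus open and closed in the connected set $\partial K'\setminus\{0\}$, and $K=K'$ follows. □

Theorems 2.6 and 4.2 and Lemma 4.3 b) yield our main result.

**Corollary 4.4.** *For a smooth cone $K\subset\mathbb R^n$, $n\ge3$, the following statements are equivalent:*

a) *$K$ is ellipsoidal.*

b) *$K$ admits the order 3.*

c) *$K$ admits some order $p<\max\{4,\,2\lfloor(n-2)/3\rfloor\}$.*

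**4.2. Discussion of sharpness.** Let $\varphi(t):=(1-t^2)(4+t)$ and

$$K:=\{\tau(1,t,z)\mid\tau\ge0,\ |t|\le1,\ z\in\mathbb R^{n-2},\ \|z\|^2\le\varphi(t)\}. \tag{4.2}$$

We have $\varphi''<0$ on $[-1,1]$ and $\varphi'(\pm1)\ne0$. Hence $K$ is a smooth convex cone, and $\partial K\setminus\{0\}$ is analytic. It is not ellipsoidal, because an ellipsoid of revolution about the $t$-axis has a quadratic profile $\varphi$.

**Theorem 4.5.** *The cone (4.2) admits the order $1584\,n$.*

*Proof.* We verify (2.3), assuming $x=(1,t,z)$ and $x^*=(1,t^*,z^*)$. For $t$ near $t^*$, the condition $|t|\le1$ follows from $\|z\|^2\le\varphi(t)$ and can be ignored. An inner normal at a boundary point is
$$\nu(x):=\big(\varphi(t)-\tfrac12t\varphi'(t),\ \tfrac12\varphi'(t),\ -z\big).$$
We have $w=\mu\nu(x)$ and $Mx^*=\mu^*\nu(x^*)$ with nonnegative multipliers, which we take to be zero at interior points. Then $\delta:=\mu-\mu^*\to0$, and $x\in K_0$ with $K_0$ from (2.4). Write
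$$Mx-\mu\nu(x)=G_\delta z-\pi_\delta(t).$$
The matrix $G_\delta$ and the vector $\pi_\delta(t)$ are affine in $\delta$, and $\pi_\delta$ has degree at most three in $t$.

As first step, we show that

$$\operatorname{dist}[x,X_M]=O(\rho^{1/12}),\qquad\rho:=r+|\delta|. \tag{4.3}$$

For $\tau$ near $t^*$, let
$$S(\tau):=\{\zeta\mid G_0\zeta=\pi_0(\tau),\ (1,\tau,\zeta)\in K_0\}.$$
Then $z^*\in S(t^*)$, and $\zeta\in S(\tau)$ implies $(1,\tau,\zeta)\in X_M$. With the Moore–Penrose inverse $G_0^+$, define
$$a:=G_0^+\pi_0,\qquad b:=\pi_0-G_0a,\qquad\chi:=\varphi-\|a\|^2 .$$
These are polynomials of degree at most six. We have $\zeta\in S(\tau)$ if and only if $b(\tau)=0$ and $\zeta=a(\tau)+\zeta'$ with $\zeta'\in\ker G_0$ and $\|\zeta'\|^2=\chi(\tau)$. If $\mu^*=0$, the last equality is to be read as "$\le$", both here and in (4.4). Since $G_0z-\pi_0(t)=O(\rho)$, the projection $z'$ of $z$ onto $\ker G_0$ satisfies

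$$b(t)=O(\rho),\qquad z=a(t)+z'+O(\rho),\qquad\|z'\|^2=\chi(t)+O(\rho). \tag{4.4}$$

If $S(t)\ne\varnothing$, adjusting the length of $z'$ gives $\operatorname{dist}[z,S(t)]=O(\rho^{1/2})$.

If $S(t)=\varnothing$, there are three possibilities: $b(t)\ne0$, or $\chi(t)<0$, or $\chi(t)>0$ with $\mu^*>0$ and $\ker G_0=\{0\}$. In each case, (4.4) shows that $\chi$ or a component of $b$ takes a nonzero value of size $O(\rho)$ at $t$. A fixed nonzero polynomial of degree at most six has modulus at least $c|t-t^*|^6$ near $t^*$. Hence $|t-t^*|=O(\rho^{1/6})$. Then (4.4) holds with $t^*$ and $\rho^{1/6}$ in place of $t$ and $\rho$, so $\operatorname{dist}[z,S(t^*)]=O(\rho^{1/12})$. This proves (4.3), which gives the desired estimate if $|\delta|^{132n}\le r$.

As second step, suppose that $r<|\delta|^{132n}$. Then $\delta\ne0$, so $\mu>0$ and $\|z\|^2=\varphi(t)$. We will find a nearby solution with the same multiplier $\mu$.

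The last $n-2$ rows of $G_\delta$ form a matrix $D+\delta I$ with $D$ symmetric. For small $\delta\ne0$, its inverse exists and has norm $O(1/|\delta|)$. Let $z_\delta(\tau)$ solve the last $n-2$ equations of $G_\delta\zeta=\pi_\delta(\tau)$. This function is affine in $\tau$ with slope $O(1/|\delta|)$, and $\|z-z_\delta(t)\|=O(r/|\delta|)$. The polynomial
$$P_\delta(\tau):=\|G_\delta z_\delta(\tau)-\pi_\delta(\tau)\|^2+\big(\|z_\delta(\tau)\|^2-\varphi(\tau)\big)^2$$
has degree six and leading coefficient at least one. As $P_\delta(t)=O(r^2/\delta^2)$, it has a complex root $\hat t$ with

$$|t-\hat t|=O\big((r/|\delta|)^{1/3}\big)=O(|\delta|^{44n-1}). \tag{4.5}$$

We claim that $\hat t$ is real if $\delta$ is small. The function $\det(D+\delta I)^4P_\delta(\tau)$ is a polynomial in $(\tau,\delta)$ of degree at most $4n-6$ in $\delta$. Let $P$ be the product of its distinct irreducible factors that depend on $\tau$. For small $\delta\ne0$, the polynomials $P(\cdot,\delta)$ and $P_\delta$ have the same roots. The resultant of $P$ and $\partial_\tau P$ with respect to $\tau$ is a nonzero polynomial in $\delta$ of degree at most $11(4n-6)$. It can be written as $UP+V\partial_\tau P$ with polynomials $U,V$. Since $\hat t$ is bounded, this yields
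$$|\partial_\tau P(\hat t,\delta)|\ge c|\delta|^{44n-66}$$
for some $c>0$. If $\hat t$ were not real, its conjugate would be a second root. Taylor's formula would then give
$$|\partial_\tau P(\hat t,\delta)|=O(|\operatorname{Im}\hat t|)=O(|t-\hat t|),$$
contrary to (4.5).

Thus $\hat t$ is real, and $P_\delta(\hat t)=0$ implies $(1,\hat t,z_\delta(\hat t))\in X_M$. The distance of this point to $x$ is $O(r^{1/3}|\delta|^{-4/3})=O(r^{1/4})$, which completes the proof. □

**4.3. Application to norm cones.** For $1\le\alpha\le\infty$, let
$$K_\alpha:=\{(x_0,y)\in\mathbb R\times\mathbb R^{n-1}\mid\|y\|_\alpha\le x_0\}.$$
These cones need not be smooth, but Theorem 4.2 requires smoothness near one point only.

**Corollary 4.6.** *Let $n\ge3$. The smallest order admitted by $K_\alpha$ is 1 if $\alpha\in\{1,\infty\}$, and 3 if $\alpha=2$. For every other $\alpha$, the cone $K_\alpha$ admits no order below $\max\{4,\,2\lfloor(n-2)/3\rfloor\}$.*

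*Proof.* The first assertions follow from Theorems 2.4 and 2.6. Let $1<\alpha<\infty$. The boundary points with $y>0$ form a connected analytic hypersurface. They are curved, since $\sum_iy_i^\alpha$ has a positive definite Hessian there.

Suppose that one of them is not nonquadric. By Lemma 4.3 a) and analyticity, a form of signature $(1,n-1)$ vanishes on the closure of this hypersurface. Such a form does not vanish on a subspace of dimension three. Hence the arc $y_2=(1-y_1^\alpha)^{1/\alpha}$, $0\le y_1\le1$, lies on a conic. This conic is nondegenerate because the arc is strictly concave. Its curvature at $(0,1)$ is therefore finite and nonzero. Since $1-y_2\sim y_1^\alpha/\alpha$ as $y_1\downarrow0$, this forces $\alpha=2$. For $\alpha\ne2$, Theorem 4.2 thus applies. □

## References

[1] V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko, *Singularities of Differentiable Maps, Volume I*, Birkhäuser, Boston, 1985.

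[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] Y. Chen, S. Pan and A. Qi, *Explicit KL exponents for PLQ functions on the sphere*, preprint, arXiv:2611.32392, 2026.

[4] F. Facchinei, A. Fischer and M. Herrich, *A family of Newton methods for nonsmooth constrained systems with nonisolated solutions*, Math. Methods Oper. Res. **77** (2013), 433–443.

[5] L. M. Fernandes, M. Fukushima, J. J. Júdice and H. D. Sherali, *The second-order cone eigenvalue complementarity problem*, Optim. Methods Softw. **31** (2016), 24–52.

[6] A. Fischer, M. Jelitte and K. Schönefeld, *A local analysis for eigenvalue complementarity problems*, Pure Appl. Funct. Anal. **6** (2021), 1191–1210.

[7] B. Gao, X. Liu, X. Chen and Y.-X. Yuan, *On the Łojasiewicz exponent of the quadratic sphere constrained optimization problem*, preprint, arXiv:1611.08781, 2016.

[8] R. Jiang and X. Li, *Hölderian error bounds and Kurdyka-Łojasiewicz inequality for the trust region subproblem*, Math. Oper. Res. **47** (2022), 3025–3050.

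[9] V. Klee, *Some characterizations of convex polyhedra*, Acta Math. **102** (1959), 79–107.

[10] S. B. Lindstrom, B. F. Lourenço and T. K. Pong, *Optimal error bounds in the absence of constraint qualifications with applications to the p-cones and beyond*, arXiv:2109.11729, 2021.

[11] S. Łojasiewicz, *Ensembles semi-analytiques*, Institut des Hautes Études Scientifiques, Bures-sur-Yvette, 1965.

[12] M. Nishijima, *Uniform symmetric spectral finiteness of cones definable in o-minimal structures*, preprint, arXiv:2611.13376, 2026.

[13] K. Nomizu and T. Sasaki, *Affine Differential Geometry*, Cambridge University Press, Cambridge, 1994.

[14] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Study **14** (1981), 206–214.

[15] A. Seeger and M. Torki, *On eigenvalues induced by a cone constraint*, Linear Algebra Appl. **372** (2003), 181–206.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, 1975.
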